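# Linear families of trends that can be followed through an unknown regression function of fixed shape

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A regression function of unknown but fixed shape is shifted by a trend which belongs, up to $o(1)$, to a given separable Banach space of sequences. We determine exactly for which spaces the moving root (Theorem 1), or the moving maximum in $\mathbb R^p$ (Theorem 2), can be estimated with an error tending to zero with probability one.

Ignorance of the regression function turns out to impose no restriction on the space. If its trends can be followed from direct observations with normal errors, then one procedure follows them through every regression function which has a well separated root or maximum and grows like an integer power. The errors need only have bounded variance. The procedure is randomized, is not recursive, and takes some observations far from its estimate; no rate is claimed. Theorem 3 shows that the points of observation cannot in general be made to converge, and that the result fails when the shape changes in time.

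The problem is due to Dupač [5], [6], who gave sufficient conditions for laws of motion $\Theta_{n+1}=q_n\Theta_n+o(a_n)$. Further sufficient conditions were found by Uosaki [12] for nonlinear laws, and by Ruppert [10], [11] for roots depending on an observed covariate. Later work bounds the error in terms of the size of the drift [2], [3], [9]. I know of no earlier necessary and sufficient condition for an unknown regression function.

The quantity (4) below is a version of the modulus of continuity, and its duality with linear estimates is classical [4]. Reproducing filters of small Euclidean norm, which we construct in Lemma 1, serve as a hypothesis in [7]. Lemma 2 uses the Gaussian averaging of [8], and Lemma 3 adapts the truncated min-max estimator of [1]. The main step is Lemma 4.

**2. The Robbins-Monro case.** The Euclidean norm of a vector or a matrix is written $|\cdot|$. A *family* is a separable Banach space $T$ of sequences $h=(h_1,h_2,\dots)$, $h_n\in\mathbb R^p$, on which every map $h\mapsto h_n$ is continuous. A *trend of type* $T$ is a non-random sequence $\Theta_n=h_n+o(1)$ with $h\in T$. In this section $p=1$, but the proofs are written so that they can be used for any $p$.

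At time $n$ a *procedure* names an estimate $x_n$ and a point of observation $v_n$, using the earlier observations and independent random numbers. It then receives $y_n$. Conditionally on everything that precedes this observation,

$$\mathsf E\,y_n=M(v_n-\Theta_n),\qquad \mathsf{Var}\,y_n\le\sigma^2. \tag{1}$$

The procedure *follows* $T$ if $x_n-\Theta_n\to0$ with probability one for every trend of type $T$. We consider Borel functions $M$ such that, for some $A$ and some integer $k\ge0$,

$$|M(x)|\le A(1+|x|)^k, \tag{2}$$

$$\inf_{|x|>\delta}\frac{M(x)\operatorname{sgn}x}{|x|^k}>0\quad\text{for every }\delta>0. \tag{3}$$

Put, with $\inf\emptyset=+\infty$,

$$I_n(\rho)=\inf\Big\{\sum_{t<n}\big((|h_t|-\rho)^+\big)^2:\ \|h\|_T\le\rho,\ |h_n|\ge1\Big\}. \tag{4}$$

This measures how much warning a trend of small norm must give before it reaches size one at time $n$.

**Theorem 1.** *For any family $T$ with $p=1$, the following are equivalent.*

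(a) *One procedure, depending only on $T$, follows $T$ for every $M$ satisfying (2), (3) and all observations satisfying (1) with some $\sigma$.*

(b) *Some procedure follows $T$ when $M(x)=x$ and the errors are independent standard normal.*

(c) *For every $\varepsilon>0$ there is $\rho>0$ such that*

$$\sum_{n=1}^\infty e^{-\varepsilon I_n(\rho)}<+\infty. \tag{5}$$

Remark 1. For $k=1$, conditions (2), (3) are those of [6, Theorem 1] for a fixed shape. For $k=0$ they admit positive multiples of $\operatorname{sgn}x$, for which the scheme of [6] can diverge. The function $M$ need not be monotone or continuous, and it may be arbitrarily flat at its root. One procedure also serves countably many families satisfying (c): it suffices to add the index of the family to the enumeration in part D of the proof.

Remark 2. Let $T$ consist of the solutions of $h_{n+1}=q_nh_n+o(\delta_n)$, where $q_n\ge1$ and $\delta_n>0$ are nonincreasing. Then (c) holds if and only if

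$$(q_n-1)\log n\to0\quad\text{and}\quad \delta_n\log n=O(1). \tag{6}$$

In [6], $q_n-1$ and the disturbances must be square summable.

Remark 3. No law of motion is needed. For $0<a\le\frac12$, let $T$ consist of the sequences $f(n)$, where $f$ is a real entire function and $f(z)e^{-|z|^a}\to0$ as $|z|\to\infty$. Then (c) holds if and only if $a<\frac12$. Thus one procedure follows all entire trends of order less than $\frac12$, and no procedure as in (a) follows all those of order $\frac12$.

Proof of Remark 2: The norm is $\max(|h_1|,\sup|h_{n+1}-q_nh_n|/\delta_n)$. Assume (6) and fix $L$. If $\|h\|_T\le\rho$ and $n-L\log n\le t<n$, then
$$|h_n|\le(1+o(1))\,(|h_t|+\text{const}\cdot\rho L).$$
For small $\rho$ and large $n$ this gives $I_n(\rho)\ge(L\log n-1)/4$, and (c) follows.

Suppose that $(q_n-1)\log n\ge c>0$ for infinitely many $n$. For large such $n$ and $n/2\le t\le n$, the undisturbed solution with $h_t=1$ shows that $I_t(\rho)\le(\log n)/(2c)$. Hence (5) fails for $\varepsilon=c$.

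Suppose that $\delta_n\log n$ is unbounded. Then $l=\lceil1/(\rho\delta_n)\rceil\le\log n$ for infinitely many $n$. Starting from zero, $l$ consecutive disturbances of norm at most $\rho$ can reach the value 1 at any $t\in[n/2,n]$. So $I_t(\rho)\le\log n$, and (5) fails for $\varepsilon=\frac12$.

Proof of Remark 3: The values $f(n)$ determine $f$, and we use the norm $\sup|f(z)|e^{-|z|^a}$. Let $a<\frac12$, $\|f\|_T\le\rho=\frac1{10}$ and $|f(n)|\ge1$. By Cauchy's estimates on $|z|=2n$, the Taylor polynomial of degree $d=\lceil2(2n)^a\rceil$ differs from $f$ by at most $\rho$ on $[0,n]$. By Markov's inequality for derivatives, its modulus is at least half its maximum on a subinterval of length $n/(4d^2)$. There $|f|-\rho\ge\frac14$, so $I_n(\rho)\ge\text{const}\cdot n^{1-2a}$ for large $n$.

For $a=\frac12$, choose an integer $l$ with $\cosh(\frac12\sqrt l)\ge1/\rho$. For $n\ge l$ put
$$f(z)=\cosh\big(\tfrac12\sqrt{z-n+l}\big)\big/\cosh\big(\tfrac12\sqrt l\big).$$
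Since $|\operatorname{Re}\sqrt{z-n+l}|\le\sqrt{|z|}$, we have $\|f\|_T\le\rho$. Also $|f(t)|\le\rho$ for $t\le n-l$, after which $f$ increases to $f(n)=1$. Hence $I_n(\rho)\le l$.

Proof of Theorem 1: Clearly (a) implies (b). Part A shows that (b) implies (c), and parts B to E that (c) implies (a).

*A. Necessity.* We use only that $M$ has Lipschitz constant 1, that the errors are independent standard normal, and that at most two observations are made at a time. The Kullback divergence between the laws of the first $n$ steps under $\Theta$ and $\Theta'$ is then at most $\sum_{t\le n}|\Theta_t-\Theta'_t|^2$.

Choose $\eta>0$ with $50\eta^2<\varepsilon$. Represent trends as $\Theta=h+b$, where $(h,b)\in T\times c_0$ with the maximum norm. The sets
$$\{(h,b):\ \mathsf P_\Theta(|x_n-\Theta_n|\le\eta\text{ for all }n\ge n_0)\ge\tfrac12\},\qquad n_0=1,2,\dots,$$
cover this space. They are closed, because the law of finitely many steps is continuous in $\Theta$ in total variation. By Baire's theorem one of them contains a closed ball. Call its centre $\Theta^0$ and its radius $5\eta\rho$.

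Fix $j\ge1$ and consider the indices $n\ge n_0$ with $I_n(\rho)<j$. For each, take $h$ as in (4) with $|h_n|=1$ and with sum less than $j$. Shorten every $h_t$, $t<n$, by $\min(\rho,|h_t|)$. The resulting sequence $g^n$ has $\sum_{t<n}|g^n_t|^2<j$, and $\Theta^n=\Theta^0+5\eta g^n$ lies in the ball. So the event
$$A_n=\{|x_t-\Theta_t^n|\le\eta\text{ for }n_0\le t\le n\}$$
has probability at least $\frac12$ under $\Theta^n$. The inequality $P(A)\log(1/Q(A))\le\mathrm{KL}(P,Q)+\log2$ gives
$$\mathsf P_{\Theta^0}(A_n)\ge\tfrac14e^{-50\eta^2(j+1)}.$$

If $t<n$ and $A_t$ meets $A_n$, then $|g_t^t-g_t^n|\le\frac25$, so $|g^n_t|\ge\frac35$. For a given $n$ this holds for at most $3j$ values of $t$. Thus no point lies in more than $3j+1$ of these events, and their number is at most $4(3j+1)e^{50\eta^2(j+1)}$. Summation over $j$ proves (5).

*B. Three lemmas.* From now on (c) is assumed.

**Lemma 1.** *For every $\tau>0$ there are $p\times p$ matrices $w_{nt}$, $t<n$, and numbers $\lambda_n>0$ such that*

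$$\sup_n\sum_t|w_{nt}|<\infty,\qquad\sum_t|w_{nt}|^2\le\frac{\tau^2}{\lambda_n},\qquad\sum_ne^{-\lambda_n}<\infty, \tag{7}$$

*and $\Theta_n-\sum_tw_{nt}\Theta_t\to0$ for every trend of type $T$ and every constant sequence.*

Proof: Take the $\rho$ which belongs to $\varepsilon=\tau^2/(32p)$, and put $\kappa_n=\min(\varepsilon I_n(\rho),n)$. Then $\sum e^{-\kappa_n}<\infty$, and we disregard the finitely many $n$ with $\kappa_n=0$. For $h\in T$ and any vectors $b_t$,
$$|h_n|\le\frac{\|h\|_T}\rho+\frac{\max_{t<n}|b_t|}\rho+\Big(\frac{2\varepsilon}{\kappa_n}\sum_{t<n}|h_t-b_t|^2\Big)^{1/2}.$$
Indeed, both sides are homogeneous, and if the right side is at most 1, then $|h_n|<1$ by (4).

By the Hahn-Banach theorem, each coordinate of $h_n$ is a sum of three linear functionals, of $h$, $b$ and $h-b$, bounded by the respective terms on the right. Setting $h=0$ shows that the last two have the same coefficients. We obtain matrices $w'_{nt}$ with
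$$\sum_t|w'_{nt}|\le\frac p\rho,\qquad \sum_t|w'_{nt}|^2\le\frac{\tau^2}{16\kappa_n},$$
such that $L_n\Theta=\Theta_n-\sum_t w'_{nt}\Theta_t$ satisfies $|L_nh|\le p\|h\|_T/\rho$.

Regard the $L_n$ as maps on $T\times\mathbb R^p$, the second factor standing for the constants. They are uniformly bounded and the space is separable. Hence they lie in a set which is compact and metrizable for pointwise convergence.

Fix $l$, and divide the indices into finitely many classes, in each of which the $L_n$ form a set of diameter at most $1/l$. Let $i$ be the number of predecessors of $n$ in its class. Only $O(\sqrt i)$ indices $s$ have $\kappa_s<\frac12\log i$. So, for large $n$, the predecessors with $\kappa_s\ge\frac12\log i$ form a set $S_n$ of at least $i/2$ elements. Define $w_{nt}$ and $\lambda_n$ by
$$\Theta_n-\sum_tw_{nt}\Theta_t=L_n\Theta-\frac1{\#S_n}\sum_{s\in S_n}L_s\Theta,\qquad\lambda_n=\min(\kappa_n,2\log i).$$
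Then $\sum_t|w_{nt}|\le2p/\rho+\sqrt p$ and $\sum e^{-\lambda_n}<\infty$. For large $n$,
$$\Big(\sum_t|w_{nt}|^2\Big)^{1/2}\le\frac\tau{4\sqrt{\lambda_n}}+\frac\tau{2\sqrt{\lambda_n}}+\sqrt{\frac{2p}i}\le\frac\tau{\sqrt{\lambda_n}}.$$

Choose increasing $n_l$ so that the $l$-th construction is valid for $n\ge n_l$ and has $\sum_{n\ge n_l}e^{-\lambda_n}\le2^{-l}$. Use it for $n_l\le n<n_{l+1}$, and put $w_{nt}=0$, $\lambda_n=1$ for $n<n_1$. This gives (7). The convergence holds on $T$ and for constants because the diameters tend to zero. For null sequences it follows from (7). ∎

**Lemma 2.** *Let $\zeta$ be a finite sequence of martingale differences in $\mathbb R^p$ with $|\zeta_t|\le L$. Let $A$ be a matrix with $L|A|\le\delta/21$, and let $\lambda>0$. There is a set of at most $e^{\lambda/2}$ points, depending only on $A,L,\delta,\lambda$, which with probability at least $1-e^{-\lambda}$ contains a point within $\delta$ of $A\zeta$.*

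Proof: We may take $L=1$. Put $\alpha=\delta/21$. Form $B$ by replacing the singular values $\alpha_i$ of $A$ with $\beta_i=\min(1,\alpha_i\sqrt\lambda/\alpha)$; then $\sum\beta_i^2\le\lambda$. With an independent standard normal vector $g$, Hoeffding's lemma gives
$$\mathsf Ee^{|B\zeta|^2/4}=\mathsf Ee^{(g,B\zeta)/\sqrt2}\le\mathsf Ee^{|B^{\mathsf T}g|^2/4}=\prod_i(1-\beta_i^2/2)^{-1/2}\le e^{\lambda/2}.$$
So $|B\zeta|^2\le6\lambda$ with probability at least $1-e^{-\lambda}$. In that case $A\zeta$ lies in a fixed ellipsoid with semiaxes $a_i=\sqrt6\max(\alpha_i\sqrt\lambda,\alpha)$.

Dropping the axes with $a_i\le\delta/2$ moves a point by at most $\delta/2$. The other axes equal $\sqrt{6\lambda}\,\alpha_i$. By comparison of volumes, their ellipsoid has a $\delta/2$-net with at most
$$\prod(6a_i/\delta)\le\exp\sum(6a_i/\delta)^2\le e^{216\lambda/441}$$
points. ∎

**Lemma 3.** *Let $Y_t$ be a finite adapted sequence in a Hilbert space, with conditional means $f_t$ and conditional second moments at most $V$. Let a list of at most $e^\lambda$ predictable sequences $g$ be given, with $\|g_t\|^2\le V$. For constants $0\le\psi_t\le1$ put $d(g)=\sum\psi_t\|g_t-f_t\|^2$. Without knowing $f$, one can select $\hat g$ from the list so that, with probability at least $1-e^{-\lambda}$,*
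$$d(\hat g)\le6\min_g d(g)+768V\lambda.$$

Proof: Let $\chi$ be the projection onto $[-1,1]$. It is odd, and $e^{\chi(x)}\le1+x+x^2$. Put $\eta=1/(64V)$ and
$$X_t=\eta\psi_t\langle g'_t-g_t,\,2Y_t-g_t-g'_t\rangle,\qquad D(g,g')=\sum_t\chi(X_t).$$
The conditional mean of $X_t$ is $\eta\psi_t(\|g_t-f_t\|^2-\|g'_t-f_t\|^2)$. Its conditional second moment is at most $\frac12\eta\psi_t(\|g_t-f_t\|^2+\|g'_t-f_t\|^2)$. By the exponential Markov inequality, with probability at least $1-e^{-\lambda}$ all pairs satisfy
$$D(g,g')\le\eta\big(\tfrac32d(g)-\tfrac12d(g')\big)+3\lambda.$$
Let $\hat g$ minimize $\max_{g'}D(g,g')$, and let $g^*$ minimize $d$. Since $D$ is antisymmetric,
$$\eta\big(\tfrac12d(\hat g)-\tfrac32d(g^*)\big)-3\lambda\le D(\hat g,g^*)\le\max_{g'}D(g^*,g')\le\tfrac32\eta\, d(g^*)+3\lambda.\qquad∎$$

*C. Halving the error.* Accurate weights in Lemma 1 may have a large absolute sum, and would magnify the error made in linearizing $M$. We therefore use two systems of weights. A fixed system produces a short list of possible past trends. The accurate system is applied only after a member of the list has been selected.

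Let $u_{nt}$ be the weights for $\tau=1$, and let $C_1\ge1$ bound $\sum_t|u_{nt}|$.

Call a function $m$ *$(r,\gamma)$-marked* if $m(x)\operatorname{sgn}x\ge\gamma$ for almost all $|x|\ge r$. Only three properties of this notion will be used, the last of which follows from (3).

(i) It is preserved by weak limits of locally uniformly bounded functions, and by decreasing $\gamma>0$.

(ii) If $m$ and $m(\cdot-e)$ are both $(r,\gamma)$-marked, then $|e|\le2r$.

(iii) For all $r,R_*>0$ there is $\gamma>0$ such that every $m_R(x)=R^{-k}M(Rx)$, $R\ge R_*$, is $(r,\gamma)$-marked.

Fix integers $k\ge0$, $K\ge1$, and let $\varphi$ be the standard normal density. Let $\mathcal F$ consist of the functions $F=m*\varphi$, where $m$ is $(1,1/K)$-marked and $|m(x)|\le K(1+|x|)^k$. By (i), $\mathcal F$ is compact for locally uniform convergence of all derivatives. Each $F$ is real analytic and determines $m$ almost everywhere.

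Write $F_e=F(\cdot-e)$. Let $\|\cdot\|$ and $\|\cdot\|_0$ be the $L^2$ norms on the balls of radius 2 and 1 about the origin. By (ii), $F$ has no nonzero period. By analyticity, therefore, the map $e\mapsto F_e$ and its derivative are injective, even after restriction to the unit ball. Compactness gives $0<c\le1$ such that

$$c|e-e'|\le\|F_e-F_{e'}\|_0\le\|F_e-F_{e'}\|\le|e-e'|/c\qquad(F\in\mathcal F;\ |e|,|e'|\le1). \tag{8}$$

Let $\Lambda_F$ be the least squares left inverse, for $\|\cdot\|$, of the derivative at $e=0$. Its operator norm is at most $1/c$. The derivative of $q_F(e)=e-\Lambda_FF_e$ vanishes at 0. So there is $0<\varepsilon_0\le\frac12$ such that every $q_F$ has Lipschitz constant $1/(2C_1)$ on $|e|\le\varepsilon_0$.

Next fix $\gamma>0$. Let $\mathcal F'$ be the compact subset of $\mathcal F$ for which $m$ is also $(\varepsilon_0/20,\gamma)$-marked. By (ii), analyticity and compactness, there is $c'>0$ such that

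$$\|G_e-F\|_0\ge c'\qquad(F,G\in\mathcal F';\ \varepsilon_0/8\le|e|\le1). \tag{9}$$

Finally fix $R_*>0$ and a probability $\pi>0$. Call $(k,K,\gamma,R_*)$ *suitable* if $\sigma R_*^{-k}\le K$ and $m_R*\varphi\in\mathcal F'$ for all $R\ge R_*$. By (2) and (iii), suitable quadruples exist for every $R_*$; one chooses $K$ first and $\gamma$ afterwards.

Let $z_t$ be a predictable sequence. *Probing around $z$ at scale $R$* means that at each time, with probability $\pi$, we observe at $z_t+RU_t$, where $U_t$ is a fresh standard normal vector. Put
$$Y_t(v)=\frac{y_t}{\pi R^k}\,\frac{\varphi(U_t-v)}{\varphi(U_t)},\qquad|v|\le2,$$
and $Y_t=0$ when no probe is made. The conditional mean of $Y_t$ is $F_{e_t}$, where
$$F=m_R*\varphi,\qquad e_t=(\Theta_t-z_t)/R.$$
For suitable constants, $R\ge R_*$ and $|e_t|\le1$, the conditional mean of $\|Y_t\|^2$ is at most some $V=V(k,K,\pi)$. We take $V$ so large that also $\|G_e\|^2\le V$ for $G\in\mathcal F$, $|e|\le1$.

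Put $V'=6+768V$, and choose $\tau$ with

$$\sqrt{8V'}\,\tau<\min(c',\,c\,\varepsilon_0/8). \tag{10}$$

Take $w_{nt},\lambda_n$ from Lemma 1 for this $\tau$. Let $C$ bound $\sum_t|w_{nt}|$, and put
$$\delta=\min\Big(\frac{\varepsilon_0}{16},\ \frac{c^3\tau^2}{20C_1C^2}\Big),\qquad D_a=a\Big(1+\max_{t\le a}\sup_{\|h\|_T\le1}|h_t|\Big).$$
Every trend of type $T$ satisfies, for all sufficiently large $a$,

$$\max_{t\le a}|\Theta_t|\le D_a,\qquad\Big|\Theta_n-\sum_tu_{nt}\Theta_t\Big|+\Big|\Theta_n-\sum_tw_{nt}\Theta_t\Big|\le\delta R_*\quad(n\ge a). \tag{11}$$

**Lemma 4.** *For every $a$ there is $a^*>a$, depending only on $a$, $T$ and the constants fixed above, with the following property. Suppose that we probe around $z$ at a scale $R\ge R_*$ from time $a$ on. For $n\ge a^*$ one can compute from the probes before $n$ an estimate $Z_n$ such that, if the constants are suitable and (11) holds,*

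$$\mathsf P\big(|z_t-\Theta_t|\le\varepsilon_0R\ \text{ for }a\le t<n,\quad|Z_n-\Theta_n|>\tfrac12\varepsilon_0R\big)\le2e^{-\lambda_n}. \tag{12}$$

Proof: Take $R$ as the unit of length, so that $\Theta_t=z_t+e_t$. Write $\lambda=\lambda_n$. Unless stated otherwise, indices run over $[a,n)$. From the first $t$ with $|e_t|>\varepsilon_0$ on, replace $z_t$ by $\Theta_t$ and $Y_t$ by $F$. This does not affect the event in (12), so we may assume $|e_t|\le\varepsilon_0$ throughout.

*The weights.* Put $\psi_t=\min(1,C\lambda|w_{nt}|/\tau^2)$ and $S=\sum\psi_t$. For large $n$ we have $|\sum w_{nt}-E|\le\frac12$, where $E$ is the unit matrix. From (7) and Cauchy's inequality, omitting zero terms, we get

$$\sum\frac{|w_{nt}|^2}{\psi_t}\le\frac{2\tau^2}\lambda,\qquad\frac\lambda{8\tau^2}\le S\le\frac{C^2\lambda}{\tau^2}. \tag{13}$$

Define $\nu_t=\psi_t/S$, $J_{ts}=|u_{ts}|/(2C_1)$, and the row vector $\mu=\sum_{j\ge0}\nu J^j$. Then $\mu=\nu+\mu J$ and $\sum\mu_t\le2$.

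For every fixed null sequence $\alpha_t$ we have $\sum\mu_t\alpha_t\to0$ as $n\to\infty$. Indeed, $J$ preserves null sequences and has norm at most $\frac12$ for the supremum, while $\max\nu_t\le8\tau^2/\lambda_n\to0$.

Put $\alpha_t=(D_a/R_*)\sum_{s<a}|u_{ts}|$ and $L=2V/(c^2\delta)$. Choose a finite $\delta$-net in $\mathcal F'$ for the distance $\sup_{|e|\le1}\|G_e-F_e\|$. Take $a^*$ so large that for all $n\ge a^*$ the above bound on $\sum w_{nt}$ holds, the net has at most $e^{\lambda/2}$ elements, and
$$\sum_t\mu_t\alpha_t\le\delta,\qquad L^2\sum_{t,s}\mu_t|u_{ts}|^2\le\Big(\frac\delta{21}\Big)^2,\qquad\frac{D_a}{R_*}\sum_{t<a}|w_{nt}|\le\delta.$$

*The list.* Apply Lemma 2 to the map $\zeta\mapsto(\sqrt{\mu_t}\sum_su_{ts}\zeta_s)_t$. It gives at most $e^{\lambda/2}$ non-random sequences $\Gamma$ with the following property. For any martingale differences bounded by $L$, with probability at least $1-e^{-\lambda}$ one of these sequences satisfies

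$$\sum_t\mu_t\Big|\sum_su_{ts}\zeta_s-\Gamma_t\Big|^2\le\delta^2. \tag{14}$$

For $G$ in the net, let $\xi_s$ be the projection of $\Lambda_GY_s$ onto the ball of radius $L/2$. For every pair $(G,\Gamma)$ define recursively

$$\hat e_t=\Pi\Big[\sum_{a\le s<t}u_{ts}\big(z_s+q_G(\hat e_s)+\xi_s\big)-z_t-\Gamma_t\Big], \tag{15}$$

where $\Pi$ is the projection onto the ball of radius $\varepsilon_0$. The sequences $g_t=G_{\hat e_t}$ are predictable, and there are at most $e^\lambda$ of them. Write $\Delta_t=\hat e_t-e_t$, so that $|\Delta_t|\le1$.

Consider a fixed $G$ within $\delta$ of the true $F$. The projection defining $\xi_s$ changes the conditional mean by at most $2V/(c^2L)=\delta$. Hence
$$\xi_s=\Lambda_GG_{e_s}+\zeta_s+\beta_s,$$
where the $\zeta_s$ are martingale differences bounded by $L$, and $|\beta_s|\le2\delta/c$. The inner parenthesis in (15) is then
$$\Theta_s+q_G(\hat e_s)-q_G(e_s)+\zeta_s+\beta_s.$$
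By (11) and the Lipschitz bound for $q_G$,
$$|\Delta_t|\le\sum_sJ_{ts}|\Delta_s|+\Big|\sum_su_{ts}\zeta_s-\Gamma_t\Big|+\frac{2C_1\delta}c+\delta+\alpha_t.$$
Multiply by $\mu_t$, sum, and use $\mu-\mu J=\nu$. If $\Gamma$ satisfies (14), we obtain $\sum\nu_t|\Delta_t|\le9C_1\delta/c$. By (8), (13) and the choice of $\delta$,
$$\sum\psi_t\|G_{\hat e_t}-F_{e_t}\|^2\le S\big(2\delta^2+18C_1\delta/c^3\big)\le\lambda.$$

*The estimate.* Select a pair $(G,\Gamma)$ by Lemma 3. From here on $G$, $\hat e$ and $\Delta$ refer to the selected pair. With probability at least $1-2e^{-\lambda}$,

$$\sum\psi_t\|G_{\Delta_t}-F\|_0^2\le\sum\psi_t\|G_{\hat e_t}-F_{e_t}\|^2\le V'\lambda. \tag{16}$$

It is essential that $V'$ does not depend on $C$.

Let $b$ minimize $\|G_b-F\|_0$ over $|b|\le1$. By (13) and (16), $\|G_b-F\|_0^2\le8V'\tau^2$. So $|b|<\varepsilon_0/8$ by (9) and (10). Further,
$$c|\Delta_t-b|\le\|G_{\Delta_t}-G_b\|_0\le2\|G_{\Delta_t}-F\|_0.$$
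Cauchy's inequality, with (13), (16) and (10), gives
$$\sum|w_{nt}|\,|\Delta_t-b|\le\sqrt{8V'}\,\tau/c\le\varepsilon_0/8.$$
Put $Z_n=\sum w_{nt}(z_t+\hat e_t)$. Then
$$Z_n-\Theta_n=\sum w_{nt}(\Delta_t-b)+\Big(\sum w_{nt}\Big)b+\Big(\sum w_{nt}\Theta_t-\Theta_n\Big).$$
The three terms have norms at most $\varepsilon_0/8$, $\varepsilon_0/4$ and $2\delta\le\varepsilon_0/8$. ∎

*D. Finding the trend.* A *run* starting at time $a_0$ is defined as follows. Put $a_{i+1}=a_i^*$. Choose $j\ge1$ with $2^jR_*\varepsilon_0\ge D_{a_1}$, and put $R_i=\max(2^{j-i},1)R_*$. Set $z_t=0$ for $a_0\le t<a_1$. During $[a_i,a_{i+2})$ probe around $z$ at scale $R_i$. For $a_{i+1}\le n<a_{i+2}$, let $z_n$ be the estimate $Z_n$ obtained from these probes.

Suppose that the constants are suitable, that (11) holds for all $a\ge a_0$, and that none of the events (12) occurs in the run. Induction on $t$ gives $|z_t-\Theta_t|\le\varepsilon_0R_i$ for $a_i\le t<a_{i+1}$. From time $a_j$ on, when we call the run *ripe*, its error is therefore at most $R_*$.

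Start a run at time 1. Whenever the latest run becomes ripe, stop its predecessor and start a new one. All these times are non-random. At any time at most two runs, and so at most four probings, are in progress. The *output* is the $z_n$ of the ripe run, or 0 before there is one. By (7), (12) and the Borel-Cantelli lemma, with probability one all sufficiently late runs succeed. So for suitable constants the output is eventually within $R_*$ of $\Theta_n$.

Now enumerate the quadruples with rational $\gamma,R_*$ and nonempty $\mathcal F'$. Carry out this construction for the $i$-th of them with $\pi=2^{-i-3}$. At each time a lottery assigns the observation to at most one probing; this uses total probability at most $\frac12$. We obtain countably many predictable outputs. With probability one, for every positive accuracy, one of them eventually keeps that accuracy.

*E. Choosing among the outputs.* A *claim* consists of an output $z$, a rational radius $r>0$, and a time from which the claim is in force. Number the claims, and write $z^i,r_i$ for the data of the $i$-th. A claim is *true* if $|z_n-\Theta_n|\le r/4$ whenever it is in force. With probability one, there are infinitely many true claims of each radius.

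Claims $i,l$ *conflict* at time $n$ if both are in force and $|z_n^i-z_n^l|>r_i+r_l$. The lottery draws the ordered pair $(i,l)$ with probability $2^{-i-l-1}$. If these claims conflict, we observe at the midpoint of $z^i_n$ and $z^l_n$ and record the *result* $y_n\operatorname{sgn}(z_n^i-z_n^l)$. Unassigned observations are taken at $x_n$. By (1) and (3), the results have the following property.

(iv) Their conditional variances are bounded. If $i$ is true, their conditional means are at most 0. If $l$ is true, their conditional means exceed a positive constant depending only on $r_l$ and $M$.

Reject claim $i$ for good as soon as, for some $l$ and $j$, the first $j$ results of $(i,l)$ have a sum greater than $2^{i+l}j^{2/3}$. By the Hájek-Rényi inequality for martingales, the centred sums of this pair ever cross that boundary with probability at most $\text{const}\cdot4^{-i-l}$. Hence, with probability one, only finitely many true claims are rejected.

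On the other hand, let $i$ conflict infinitely often with a true claim $l$. By the conditional Borel-Cantelli lemma, $(i,l)$ has infinitely many results. By (iv) and the strong law for martingales their sums grow at least linearly, so $i$ is rejected.

At time $n$, go in order through those claims $i\le n$ which are in force and not rejected. Accept each one that conflicts with none accepted before it. Let $x_n=z^i_n$ for an accepted claim of least radius, and $x_n=0$ if there is none.

Let $l$ be true and never rejected. Every $i<l$ is eventually rejected or ceases to conflict with $l$. So $l$ is accepted at all large $n$, and then $|x_n-\Theta_n|\le3r_l$. Such claims exist with arbitrarily small radius, which proves (a). ∎

**3. The multidimensional Kiefer-Wolfowitz case.** Let $p$ be arbitrary, and let $M$ be a real Borel function on $\mathbb R^p$. At each time the procedure may now choose two points, and both observations satisfy (1). We suppose that $M$ is continuous at 0 and that, for some integer $k\ge1$, it satisfies (2) and

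$$\inf_{|x|>\delta}\frac{M(0)-M(x)}{|x|^k}>0\quad\text{for every }\delta>0. \tag{17}$$

**Theorem 2.** *For any family $T$, the following are equivalent.*

(a) *One procedure, depending only on $T$, follows $T$ for every such $M$ and all observations satisfying (1) with some $\sigma$.*

(b) *Some procedure follows $T$ when $M(x)=-|x|$ and the errors are independent standard normal.*

(c) *Condition (c) of Theorem 1 holds.*

Remark 4. No concavity or differentiability is required, and $M$ may have other local maxima. For the law $h_{n+1}=Q_nh_n+o(\delta_n)$ of [6], the first paragraph of the proof of Remark 2 applies unchanged. It shows that $(\|Q_n\|-1)^+\log n\to0$ and $\delta_n\log n=O(1)$ suffice, where $\|Q_n\|$ is the operator norm.

Proof of Theorem 2: The function $-|x|$ satisfies the conditions with $k=1$, so (a) implies (b). Part A shows that (b) implies (c). For the remaining implication we have only to supply properties (i) to (iv).

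Call $m$ $(r,\gamma)$-marked if $m(x')\ge m(x)+\gamma$ for almost all pairs with $|x'|\le\min(r,\gamma)$ and $|x|\ge r$. Property (i) is immediate. If (ii) failed, the values of $m$ near 0 would be both greater and smaller than its values near $-e$.

By (17), $m_R(0)-m_R(x)$ has a positive lower bound for $|x|\ge r$, $R\ge R_*$. By continuity at 0 and (2), for every $\eta>0$ there is $A_\eta$ with $M(0)-M(x)\le\eta+A_\eta|x|^k$. Hence
$$m_R(0)-m_R(x')\le\eta R_*^{-k}+A_\eta\gamma^k\qquad(|x'|\le\gamma).$$
Taking first $\eta$ and then $\gamma$ small proves (iii).

For each $r$, choose $0<r'\le r/4$ with $\inf_{|x|\le r'}M>\sup_{|x|\ge r/2}M$. Call a claim true if $|z_n-\Theta_n|\le r'$ whenever it is in force; the procedure need not know $r'$. For a conflicting pair $(i,l)$, let the result be the observation at $z^l_n$ minus the observation at $z^i_n$. Then (iv) holds, and parts B to E apply. ∎

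**4. Two counterexamples.** In [6] the points of observation converge together with the estimates, and the shape may vary with $n$. Neither feature can be kept for all the families of Theorem 1.

**Theorem 3.** *There is a family $T$, with $p=1$, which satisfies (c) and has the following properties.*

(α) *For a certain known, bounded, nondecreasing $M$ satisfying (3) with $k=0$, and observations with values $\pm1$, no procedure has $v_n-\Theta_n\to0$ with probability one for every $\Theta\in T$.*

(β) *No procedure follows $T$ if the mean in (1) may be $M_n(v_n)$, for arbitrary unknown functions with $M_n(\Theta_n)=0$ and $\frac34\le M_n(v)/(v-\Theta_n)\le\frac32$.*

Proof: Cut time into consecutive blocks. The $j$-th block consists of the vertices of a tree of depth $\lfloor\log j\rfloor$, in which each inner vertex has $j$ left and $j$ right children. Children precede their parent, so the top vertex comes last. Put
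$$\omega_n=h_n-9\,(\text{mean of }h\text{ over the left children}-\text{mean over the right children}),$$
and $\omega_n=h_n$ at the leaves. Let $T$ be defined by $\omega_n\to0$, with norm $\sup|\omega_n|$.

Take $\rho=\frac1{100}$. At a leaf $I_n(\rho)=\infty$. At an inner vertex of block $j$, any $h$ in (4) has $\sum|h_t|\ge0.11j$ over the children, so $I_n(\rho)\ge j/250$. The block has $e^{O(\log^2j)}$ vertices, and (c) follows.

A random *pattern of depth $s$* in a block is formed as follows. The top vertex has the value $\frac13$. A vertex of depth less than $s$ with value $a>0$ gives its left children independent values $a/3$ and $-a/3$, with probabilities $\frac23$ and $\frac13$. A vertex with value $-a$ gives such values to its right children instead. All other values are zero.

At depth $s$ we have $|\omega_n|\le3^{-s-1}$. By Hoeffding's inequality, all other $|\omega_n|$ in block $j$ are at most $j^{-1/4}$, except with a probability summable in $j$. So independent patterns of depths $1,2,\dots$, placed in blocks $j_1<j_2<\dots$, form an element of $T$ with probability one.

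For (α), write $x\in(-\frac12,\frac12)$ as $\sum_{i\ge1}d_i3^{-i}$, with digits $-1,0,1$ which are not eventually all 1. Put
$$M(x)=\sum_ic(d_i)9^{-i},\qquad c(-1)=-1,\quad c(0)=0,\quad c(1)=2.$$
Elsewhere put $M(x)=\operatorname{sgn}x$. This function is bounded and nondecreasing, and it satisfies (3) with $k=0$. For $b=3^{-i}$, $1\le i\le s+1$, and $|v|<\frac12\,3^{-s-1}$,

$$\tfrac23M(v-b)+\tfrac13M(v+b)=M(v). \tag{18}$$

Consider a history within the block, up to the choice of $v_n$ at the top vertex, in which all points satisfy this bound. Each factor of its likelihood is affine in the mean of one observation. Average over the pattern, from the deepest level upwards. By (18), each factor is replaced by its value for $\Theta_t=0$. Thus such histories have the same law with the pattern as without it.

Suppose that a procedure as in (α) exists, and that $j_1,\dots,j_{s-1}$ are chosen. If no further pattern is inserted, then $v_n\to0$ with probability one. Choose $j_s\ge e^s$ so late that, with probability at least $\frac12$, we have $|v_n|<\frac12\,3^{-s-1}$ throughout that block. This probability is unchanged when the $s$-th and all later patterns are inserted. So for every $s$, with probability at least $\frac12$, we have $|v_n-\Theta_n|>\frac14$ at the top of block $j_s$. This contradicts convergence for every $\Theta\in T$.

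For (β), put $M_t(v)=v$ if $|v|\ge1$ or $\Theta_t=0$. Otherwise put $M_t(v)=\frac34(v-\Theta_t)$ if $\Theta_t>0$, and $M_t(v)=\frac32(v-\Theta_t)$ if $\Theta_t<0$. These functions satisfy the stated bounds, since $|\Theta_t|\le\frac13$. Let the observation be exact for $|v|\ge1$, and take the values $\pm2$ otherwise. The identity
$$\tfrac23\cdot\tfrac34(v-b)+\tfrac13\cdot\tfrac32(v+b)=v$$
replaces (18), now with no restriction on the points of observation. The preceding argument therefore applies to $x_n$. ∎
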